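\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[square,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\vertex}{vert}
\newcommand{\innp}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert_{\infty}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cube}{\mathbb{I}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}

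\title{Alternating Elimination: \\
  intersecting lattice polytopes with subcubic communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating projections and alternating linear minimization intersect two convex sets by treating them separately and passing points between them. We ask how much information has to pass between two lattice polytopes in $[0,k]^n$ to decide exactly whether they intersect. The best known bounds are cubic in $n$. We give a randomized algorithm that never errs, exchanges $\tilde O(n^{5/2}\log^{3/2}(2k))$ bits in $\tilde O(n\log(2k))$ alternations in expectation, and returns a common point or a separating hyperplane. The same bound holds for deciding feasibility of a linear program whose constraints are split between two parties, however many constraints there are.
\end{abstract}

\section{Introduction}

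Let $P$ and $Q$ be nonempty polytopes with vertices in $\{0,\dots,k\}^n$, where Alice knows only $P$ and Bob knows only $Q$. Their task is to find
\begin{equation}
  \label{eq:problem}
  z \in P \cap Q
\end{equation}
or else a hyperplane strictly separating the polytopes. The classical methods for this task respect the division of the input. In the alternating projections of \citet{vN49} each side projects the point it has received and hands back the result. \citet{BPW22} showed that a single call to a \emph{linear minimization oracle} (LMO) can take the place of each projection, and that for polytopes this leads to an exact algorithm. Their bound for certifying disjointness is inversely proportional to the squared distance of $P$ and $Q$. This prompted the study of \emph{kissing polytopes} by \citet{DOPP23}, who showed that the distance can be exponentially small in $n$, even for $k=1$.

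Cutting-plane methods depend only logarithmically on the distance (see \citealp{GLS88}). They spend about $n$ LMO calls per digit of accuracy, kissing polytopes call for about $n$ digits, and every vertex returned has $n$ coordinates. Thus about $n^3$ bits pass between the two sides.

This count has not been improved upon even when each side may compute anything it likes about its own polytope. In that form, Problem~\eqref{eq:problem} is the \emph{convex set disjointness} problem of \citet{KLMY19} on a grid. \citet{VWW20} obtained a cubic bound for the dual problem of linear feasibility by the center of gravity method, and a quadratic lower bound for deterministic protocols. \citet{BKMS19} proved that $O(n^2\log n\log|U|)$ bits suffice when the vertices come from a known set $U\subseteq\RR^n$, which here gives $O(n^3\log n\log(k+1))$. The interior-point protocol of \citet{GLP24} is cheaper for well-conditioned programs at moderate accuracy, but its bound is at least cubic at the accuracy needed for an exact answer.

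It is therefore natural to suspect that passing vertices is an optimal way for two lattice polytopes to interact, with every digit of the kissing distance costing about $n^2$ bits. We show that the cubic bound can be beaten by a factor of nearly $\sqrt n$.

\subsubsection*{Contribution}
Throughout the introduction let $L \doteq \log(2nk)$.

\paragraph{Exact Intersection with Subcubic Communication}
We solve Problem~\eqref{eq:problem} with an expected number of
\[
  O\bigl(n^{5/2}L^{3/2}\log(2nL)\bigr)
\]
bits (Theorem~\ref{thm:main}). For $0/1$ polytopes this is $O(n^{5/2}\log^{5/2}n)$. The answer is always correct and comes with a certificate. We obtain the same bound for two-party linear feasibility (Corollary~\ref{cor:lp}). To our knowledge these are the first bounds for either problem that are subcubic in the dimension. The improvement is polynomial whenever $\log k\le n^{1-\Omega(1)}$.

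\paragraph{Alternating Elimination Algorithm}
A cutting-plane method shrinks one region known to both sides, whose volume has to fall by a factor $2^{\Theta(n^2L)}$. In Algorithm~\ref{alg:ae} each side instead keeps a \emph{private} list of candidate regions. Since a lattice polytope has few faces, the lists have length $2^{O(nL)}$. The sides exchange heavy-tailed random combinations of their candidates, and $\tilde O(nL)$ alternations exhaust one of the lists. Dimension and number of digits thus enter the number of alternations additively. Integrality is used a second time to describe local coordinate systems in which the messages are short.

\paragraph{Scope}
Our results concern communication only. The local computations are not efficient, and they use more about a polytope than a few LMO calls reveal. We also do not determine the optimal exponent, which lies between $2$ and $5/2$ (Observation~\ref{obs:lower}).

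\paragraph{Origin of the Tools}
Letting the candidate certificates for the two answers eliminate each other goes back to \citet{AUY83} and \citet{Yan91}. Summarizing a long list by a sum with stable coefficients is the idea behind the sketches of \citet{Ind06}. Bounding the number of facets of a $0/1$ polytope by its volume is due to B\'ar\'any (see \citealp{Zie00}). Our candidate regions and coordinate systems are versions of the regions of \citet{Mac52}; see \citet{AFM17} and \citet{VW21} for their relation to the number of faces and flags. The final recovery of an exact point follows \citet{BPW22}.

\subsubsection*{Outline}
Section~\ref{sec:lists} explains the elimination step for finite lists of points. Section~\ref{sec:ae} develops the algorithm for a bilinear game on two cones. Section~\ref{sec:polytopes} applies it to polytopes and linear programs.

\subsubsection*{Preliminaries}
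The players have private randomness and unlimited computing power, and we count the bits they send. Logarithms written $\log$ are binary, and $\tilde O$ hides factors polylogarithmic in its argument. Let $\cube\doteq[-1,1]^d$. For a compact set $D$ and a linear function $g$ let $h_D(g)\doteq\max_{u\in D}g(u)$.

A \emph{spanner} of a compact set $S\subseteq\RR^d$ is a linearly independent subset of $S$ in which every element of $S$ has an expansion with coefficients in $[-1,1]$. By Cramer's rule, a basis of $\lin S$ of maximal volume chosen from $S$ is a spanner \citep{AK08}.

A \emph{L\'evy variable} is $\xi=Z^{-2}$ with $Z$ standard normal. Its Laplace transform is $e^{-\sqrt{2s}}$. Hence for independent L\'evy variables $\xi_i$ and numbers $t_i\ge0$,
\begin{equation}
  \label{eq:stable}
  \sum_i t_i\xi_i \quad\text{is distributed as}\quad \Bigl(\sum_i\sqrt{t_i}\Bigr)^2\xi .
\end{equation}
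The density of $\xi$ is less than $1/2$. Together with standard estimates for $Z$ this gives, for an independent copy $\xi'$,
\begin{equation}
  \label{eq:tails}
  \Pr[\xi>t]\le t^{-1/2},\qquad \Pr[\xi<t]\le e^{-1/(2t)},\qquad
  \Pr[|\xi-\xi'|<1/10]\le1/10 .
\end{equation}

\section{Elimination on Finite Lists}
\label{sec:lists}

We begin with a simplified situation as motivation. Bob has a finite list $\mathcal X$ of vectors, Alice has a finite list $\mathcal Y$, and $G$ is a bilinear form known to both. Bob looks for an $x\in\mathcal X$ with $G(x,y)\ge0$ for all of Alice's vectors, and Alice looks for a $y\in\mathcal Y$ with $G(x,y)\le0$ for all of Bob's. Every pair with $G(x,y)\ne0$ disqualifies one of its two members. The point is that one vector from each side acts on all pairs at once.

\begin{proposition}
  \label{prop:lists}
  Let the players exchange $\hat x=\sum_{x\in\mathcal X}\xi_xx$ and $\hat y=\sum_{y\in\mathcal Y}\xi_yy$ with independent L\'evy coefficients, and delete every $x$ with $G(x,\hat y)<0$ and every $y$ with $G(\hat x,y)>0$. Then $\Phi\doteq\sum_{x,y}\sqrt{|G(x,y)|}$ decreases in expectation by at least $\Phi/\pi$.
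\begin{proof}
By symmetry assume that the pairs with $G(x,y)<0$ contribute at least $\Phi/2$. For fixed $x$, let $p_x$ and $q_x$ be the sums of $\sqrt{|G(x,y)|}$ over the $y$ with positive and negative $G(x,y)$, respectively. By \eqref{eq:stable}, $G(x,\hat y)$ is distributed as $p_x^2\xi-q_x^2\xi'$. If $q_x>0$, this is negative with probability $\frac2\pi\arctan(q_x/p_x)\ge\frac2\pi\cdot\frac{q_x}{p_x+q_x}$. Deleting $x$ removes $p_x+q_x$ from $\Phi$, so the expected decrease is at least $\frac2\pi\sum_xq_x\ge\Phi/\pi$.
\end{proof}
\end{proposition}

Two obstacles separate this from Problem~\eqref{eq:problem}. First, a solution usually lies inside a face, at a position that depends on both polytopes to high precision. Candidates must therefore be regions, and $G$ need not have a definite sign on a pair of regions. Second, sending $\hat x$ and $\hat y$ at full precision costs about $n^2$ bits per alternation, which would bring us back to $n^3$.

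\section{The Alternating Elimination algorithm}
\label{sec:ae}

Fix integers $d,K\ge2$ and $0<\delta\le1$, and let
\[
  R\doteq d\log(dK)+\log(1/\delta).
\]
Note that $R\ge4$ and $d\log R\le2R$. We write $z_0$ for the first coordinate of $z\in\RR^d$. An integer vector is \emph{small} if its entries are at most $K$ in absolute value. A cone $C\neq\{0\}$ in $\RR^d$ is \emph{integral} if $\norm z\le Kz_0$ for all $z\in C$ and one of the following holds:
\begin{itemize}
\item[(V)] $C$ is generated by small vectors;
\item[(H)] $C$ is full-dimensional and defined by inequalities $\innp az\ge0$ with small $a\neq0$.
\end{itemize}
Its \emph{base} is the polytope $C_1\doteq\{z\in C: z_0=1\}$.

Bob holds an integral cone $X$ and Alice an integral cone $Y$. Both know a bilinear form $G$ with $|G(x,y)|\le\norm x\norm y$. We say that \emph{Bob wins} if some $x\in X_1$ has $G(x,y)\ge\delta$ for all $y\in Y_1$, and that \emph{Alice wins} if some $y\in Y_1$ has $G(x,y)\le-\delta$ for all $x\in X_1$. Exchanging the players and changing the sign of $G$ preserves this setting. We will therefore often argue for one player only.

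\begin{theorem}[Bilinear games on integral cones]
  \label{thm:game}
  Suppose that one of the players wins. Then Algorithm~\ref{alg:ae} identifies the winner without error, using $O(R\log R)$ alternations and $O(dR^{3/2}\log R)$ bits in expectation. If Bob wins, Alice moreover learns an $x\in X_1$ with $G(x,y)\ge-\delta/2$ for all $y\in Y_1$. If Alice wins, Bob learns a $y\in Y_1$ with $G(x,y)\le\delta/2$ for all $x\in X_1$.
\end{theorem}

The proof takes up the rest of this section. It uses the scales
\[
  r_0\doteq2^{\lceil c_0\log R\rceil},\qquad r_{j+1}\doteq r_j^2,
\]
where $c_0$ is a large absolute constant. Every requirement on $c_0$ below asks that $r_0$ exceed a fixed polynomial in $c_0R$, so all of them can be met. Let $J$ be the least positive integer with $\log r_J\ge\sqrt R/\log R$, and let $\ell\doteq\log r_J$. Then $J\le\log R$ and $\ell=\Theta(\sqrt R/\log R)$.

\subsection{Cells and frames}

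Integrality enters only through the following two lemmas. The first one provides the candidates.

\begin{lemma}[Cells]
  \label{lem:cells}
  For every integral cone $C$ there is a family of at most $M=2^{O(R)}$ matrices $V_\sigma\in\RR^{d\times d}$ with columns in $C$, such that the points $V_\sigma\lambda$ with $\lambda\in[1,1+1/r_0]^d$ have first coordinate in $[1/4,2]$, and every $z\in C_1$ is within $\ell_\infty$-distance $\delta/(2K)$ of one of them.
\begin{proof}
We first show that $C$ has $2^{O(R)}$ complete flags of faces. In case (H) the dual cone is pointed, is generated by small vectors, and has as many flags as $C$. So it suffices to consider a pointed cone $C'$ generated by small vectors. After a coordinate projection injective on its span, we may assume that it is full-dimensional in $\RR^m$ with $m\le d$.

The convex hull of $0$ and the generators can be triangulated into lattice simplices with common vertex $0$. Each has volume at least $1/m!$, so $C'$ is the union of at most $m!(2K)^m$ simplicial cones.

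Let $\{0\}=F_0\subset\dots\subset F_m=C'$ be a flag and choose $v_i\in F_i\setminus F_{i-1}$. One of the simplicial cones, say $S$, contains $v_1+tv_2+\dots+t^{m-1}v_m$ for a sequence of $t>0$ tending to $0$. For each facet inequality $\psi\ge0$ of $S$, the first nonzero number among $\psi(v_1),\psi(v_2),\dots$ is then positive. Hence $v_1+\dots+t^{i-1}v_i\in S\cap F_i$ for all small $t>0$, and the face $S\cap F_i$ of $S$ has dimension $i$. These faces form a flag of $S$, which determines $F_i=C'\cap\lin(S\cap F_i)$. As $S$ has $m!$ flags, $C'$ has at most $(m!)^2(2K)^m=2^{O(R)}$.

The barycentric subdivision of $C_1$ thus has $2^{O(R)}$ maximal simplices. For each, with vertices $v_1,\dots,v_m$, take all matrices with columns $\mu_1v_1,\dots,\mu_mv_m,0,\dots,0$, where $\sum_i\mu_i\in[1/4,1]$ and every $\mu_i$ is either $0$ or an integer power of $1+1/r_0$ in $[\delta/(4dK^2),1]$. These are $O(r_0R)^d=2^{O(c_0R)}$ matrices per simplex.

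Given $z\in C_1$, write it as a convex combination of the vertices of one simplex. Dropping the coefficients below $\delta/(2dK^2)$ moves $z$ by at most $\delta/(2K)$. Rounding the others down to powers of $1+1/r_0$ gives admissible $\mu_i$, and the moved point has the required form.
\end{proof}
\end{lemma}

We call the indices $\sigma$ \emph{cells}, and take $M$ to be a bound known to both players. The second lemma provides a coordinate system adapted to the shape of $C$ around a point.

\begin{lemma}[Frames]
  \label{lem:frames}
  Let $C$ be integral, $z\in C$ with $\norm z\le2^{O(R)}$, and $2^{-O(R)}\le\gamma\le1$. Then $O(dR)$ bits suffice to describe a point $\bar z\in C$ with $\norm{\bar z-z}\le\gamma$ and a basis $f_1,\dots,f_m$ of $\lin C$, such that
  \begin{enumerate}
  \item $\bar z\pm f_i\in C$ for all $i$;
  \item whenever $z\pm e\in C$, the coordinates of $e$ in this basis lie in $[-2d,2d]$.
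  \end{enumerate}
\begin{proof}
In both cases $C$ is generated by integer vectors with entries at most $2^R$, by Cramer's rule. By Carath\'eodory's theorem, $z$ is a nonnegative combination of such generators forming a basis of $\lin C$. Round every coefficient strictly upwards to a multiple of a suitable power of two of size $2^{-O(R)}$. This yields a point $\bar z$ in the relative interior of $C$ with $O(R)$ bits per coordinate, $\norm{\bar z-z}\le\gamma$, and $\bar z-z\in C$. In particular, $z\pm e\in C$ implies $\bar z\pm e\in C$.

In case (H), $\bar z\pm e\in C$ means $|\innp ae|\le\innp a{\bar z}$ for all defining vectors $a$. Choose a spanner of the vectors $a/\innp a{\bar z}$, and let $f_1,\dots,f_d$ be its dual basis. The first claim is the spanner property, and the coordinates of $e$ lie in $[-1,1]$. The basis is described by $\bar z$ and $d$ small vectors.

In case (V), let $t_b\doteq\max\{t:\bar z-tb\in C\}>0$ for every nonzero small generator $b$, and let the $f_i$ be a spanner of the vectors $t_bb$. The first claim is clear. For the second, write $\bar z\pm e=\sum_b\lambda_b^\pm b$ with at most $d$ nonzero, nonnegative coefficients for each sign. Averaging the two expansions shows $\lambda^\pm_b/2\le t_b$. So $e=\sum_b(\lambda_b^+-\lambda_b^-)b/2$ is a sum of at most $2d$ vectors with coordinates in $[-1,1]$. Finally, $t_b$ is part of a basic solution of a linear program with small columns and right-hand side $\bar z$. It is therefore a rational number with $O(R)$ bits.
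\end{proof}
\end{lemma}

We call $(\bar z,f_1,\dots,f_m)$ a \emph{frame} for $z$. Sending it counts as sending the points $\bar z\pm f_i$.

\subsection{The algorithm}

We use $\sigma$ for Bob's cells and $\tau$ for Alice's. Each player only ever sends points of their own cone. The \emph{region} of a cell is the part that has not been refuted:
\begin{align*}
  K_\sigma&\doteq\{\lambda\in[1,1+1/r_0]^d: G(V_\sigma\lambda,y)\ge0\text{ for all $y$ sent so far}\},\\
  K_\tau&\doteq\{\lambda\in[1,1+1/r_0]^d: G(x,V_\tau\lambda)\le0\text{ for all $x$ sent so far}\}.
\end{align*}
A cell is \emph{alive} if its region is nonempty, and all sums below range over living cells. For a living cell of either player let $\lambda_\sigma$ be the lexicographically least point of $K_\sigma$, and let
\[
  D_\sigma\doteq K_\sigma-K_\sigma,\qquad
  D_{\sigma,j}\doteq D_\sigma\cap r_j^{-1}\cube,\qquad
  w_\sigma\doteq\prod_{j=1}^J
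  \left(\frac{\vol(D_\sigma+r_j^{-1}\cube)}{\vol(r_j^{-1}\cube)}\right)^{8/\log r_j}.
\]
Then $D_{\sigma,0}=D_\sigma$ and $1\le w_\sigma\le2^{8dJ}\le2^{16R}$. The \emph{weight} $w_\sigma$ lets us count the narrowing of a region as partial elimination of the cell. It can halve only $O(R)$ times, however thin the region becomes.

There are two kinds of messages, which we describe for Alice.

\paragraph{Frame messages}
Alice draws independent L\'evy variables $\xi_\tau$. For linear functions $\varphi$ let
\[
  N(\varphi)\doteq\Bigl(\sum_\tau w_\tau\sqrt{h_{V_\tau\cube}(\varphi)}\Bigr)^2,
  \qquad
  H(\varphi)\doteq\sum_\tau\xi_\tau w_\tau^2\,h_{V_\tau\cube}(\varphi).
\]
She redraws until
\begin{equation}
  \label{eq:accept}
  \max_\tau\xi_\tau\le(100M)^2
  \qquad\text{and}\qquad
  N(\varphi)\le200d^4H(\varphi)\text{ for all }\varphi .
\end{equation}
She then sends a frame $(\bar y,f_1,\dots,f_m)$ for $y^\circ\doteq\sum_\tau\xi_\tau w_\tau^2V_\tau\lambda_\tau$, a point of norm $2^{O(R)}$. The precision $\gamma=2^{-O(R)}$ is chosen so that $2^{16R}M\sqrt{2K\gamma}\le\sqrt{\delta/8}$.

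The function $H$ is the support function of $\sum_\tau\xi_\tau w_\tau^2V_\tau\cube$. Every point $e$ of this set has $y^\circ\pm e\in Y$, as the entries of $\lambda_\tau$ are at least $1$. So Lemma~\ref{lem:frames} and \eqref{eq:accept} give
\begin{equation}
  \label{eq:N-frame}
  N(\varphi)\le400d^6\max_i|\varphi(f_i)| .
\end{equation}
This stays true as cells die and weights decrease.

\paragraph{Short messages}
For $0\le j<J$ let $u_{\tau,j,1},\dots,u_{\tau,j,d}$ be a spanner of $D_{\tau,j}$, padded with zeros. Alice draws fresh independent L\'evy variables $\xi^\pm_{\tau,i}$ and sets
\begin{gather*}
  \xi_\tau\doteq\frac1{4d^2}\sum_{i=1}^d(\xi^+_{\tau,i}+\xi^-_{\tau,i}),\qquad
  \hat y\doteq\sum_\tau\xi_\tau w_\tau^2V_\tau\lambda_\tau,\\
  \hat u_j\doteq\frac{r_j}{4d^2}\sum_\tau\sum_{i=1}^d(\xi^+_{\tau,i}-\xi^-_{\tau,i})\,w_\tau^2V_\tau u_{\tau,j,i}.
\end{gather*}
By \eqref{eq:stable} the $\xi_\tau$ are again independent L\'evy variables. Since $r_ju_{\tau,j,i}\in\cube$, we have
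\begin{equation}
  \label{eq:valid}
  \hat y\pm\hat u_j\in\sum_\tau\xi_\tau w_\tau^2V_\tau[0,3]^d\subseteq Y .
\end{equation}
Thus Alice magnifies by $r_j$ the directions in which her regions are already thin, and still stays in her cone. This produces deep cuts on Bob's side.

Each of these $2J$ points $y=\sum_i\alpha_if_i$ is rounded in her latest frame. With $\zeta\doteq1/(2dr_J)$, she transmits the integers $\lfloor\alpha_i/\zeta\rfloor$ in a self-delimiting code, and the point sent is
\[
  y'\doteq d\zeta\bar y+\sum_i\zeta\lfloor\alpha_i/\zeta\rfloor f_i .
\]
As $\bar y\pm f_i\in Y$, both $y'-y$ and $y'$ belong to $Y$.

\begin{algorithm}[ht]
  \caption{Alternating Elimination}
  \label{alg:ae}
  \begin{algorithmic}[1]
    \Require Integral cones $X$ (Bob) and $Y$ (Alice), bilinear form $G$, margin $\delta$
    \Ensure The winner
    \Loop \Comment{one \emph{epoch}}
      \State Exchange frame messages, then update all regions.
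      \For{$500(2J+3)\ell$ rounds}
        \If{some player has no living cell}
          \State \Return the other player
        \EndIf
        \State Exchange short messages, then update all regions.
      \EndFor
    \EndLoop
  \end{algorithmic}
\end{algorithm}

\subsection{Convergence}

For a pair of living cells define
\begin{align*}
  T(\sigma,\tau)&\doteq\max\{|G(V_\sigma\lambda,V_\tau\kappa)|:\lambda\in K_\sigma,\ \kappa\in K_\tau\},\\
  A_j(\sigma,\tau)&\doteq\max\{|G(V_\sigma\lambda,V_\tau u)|:\lambda\in K_\sigma,\ u\in D_{\tau,j}\},\\
  B_j(\sigma,\tau)&\doteq\max\{|G(V_\sigma u,V_\tau\kappa)|:u\in D_{\sigma,j},\ \kappa\in K_\tau\}.
\end{align*}
For a nonnegative function $F$ on pairs write
\[
  [F]_\sigma\doteq\sum_\tau w_\tau\sqrt{F(\sigma,\tau)},\qquad [F]\doteq\sum_\sigma w_\sigma[F]_\sigma .
\]
Our potential consists of $2J+3$ summands:
\begin{equation}
  \label{eq:potential}
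  \Psi\doteq[T]+\sum_{j=0}^Jr_j^{1/4}[A_j]+\sum_{j=0}^Jr_j^{1/4}[B_j].
\end{equation}
Regions only shrink, so the weights and all these quantities are nonincreasing in time. From $T\le4K^2$ and $A_j,B_j\le2T$ we get $\Psi\le2^{O(R)}$.

If Bob wins, then by Lemma~\ref{lem:cells} some point $x=V_\sigma\lambda$ of one of his cells satisfies $G(x,y)\ge\delta y_0/2$ for all $y\in Y$. This point is never refuted, and $T(\sigma,\tau)\ge\delta/8$ for every living $\tau$. The same applies to Alice. Hence the algorithm never names the wrong winner, and
\begin{equation}
  \label{eq:range}
  \sqrt{\delta/8}\le\Psi\le2^{O(R)}\qquad\text{as long as both players have living cells.}
\end{equation}

We now fix an epoch. Let $\Psi_0$ be the potential at its start, and let
\[
  \varepsilon_\sigma\doteq r_J^{-1}\max_{\lambda\in K_\sigma}|G(V_\sigma\lambda,\bar y)|,
\]
with $K_\sigma$ also taken at its start. Once the frame has been sent, every $x\in V_\sigma K_\sigma$ satisfies
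\begin{equation}
  \label{eq:error}
  |G(x,f_i)|\le G(x,\bar y)\le r_J\varepsilon_\sigma,
  \qquad\text{and hence}\qquad
  |G(x,y'-y)|\le\varepsilon_\sigma
\end{equation}
for every rounded point $y'$. The next lemma says that these errors, as well as the summands of the finest scale, remain negligible for a long time.

\begin{lemma}[Effect of the frames]
  \label{lem:epoch}
  Condition~\eqref{eq:accept} holds with probability at least $0.97$ per draw. With probability at least $0.9$ the two frames are such that, at all later times of the epoch with $\Psi\ge r_J^{-1/8}\Psi_0$,
  \begin{equation}
    \label{eq:negligible}
    r_J^{1/4}[A_J]<\frac\Psi{2J+3},\qquad
    r_J^{1/4}\sum_\sigma w_\sigma\sqrt{\varepsilon_\sigma}<\frac\Psi{2J+3},
  \end{equation}
  and likewise with the players exchanged.
\begin{proof}
The first part of \eqref{eq:accept} fails with probability at most $0.01$ by \eqref{eq:tails}. For the second, restrict all $\varphi$ to the span of the columns of the living $V_\tau$. Then $\{N\le1\}$ is compact; let $\varphi_1,\varphi_2,\dots$ be a spanner of it. By homogeneity it suffices to consider $\varphi=\sum_ia_i\varphi_i$ with $\norm a=1$. For these, $1\le N(\varphi)\le d^2$, by the spanner property and the subadditivity of $\sqrt N$.

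For fixed $\varphi$, the value $H(\varphi)$ is distributed as $N(\varphi)\xi$. So with probability at least $0.99$ we have $H(\varphi_i)\le10^4d^2$ for all $i$. Cover $\{\norm a=1\}$ by a grid of mesh $1/(2\cdot10^6d^5)$. The probability that $H<1/(100d^2)$ at some grid point is at most $(6\cdot10^6d^5)^de^{-50d^2}<0.01$. Since $H$ is a seminorm, outside these events $H(\varphi)\ge1/(200d^2)\ge N(\varphi)/(200d^4)$ for all such $\varphi$. This proves the first claim.

For the second claim, evaluate everything at the start of the epoch. Then
\[
  r_J\varepsilon_\sigma\le\sum_\tau\xi_\tau w_\tau^2T(\sigma,\tau)+2K\gamma
  =[T]_\sigma^2\,\xi^{(\sigma)}+2K\gamma,
\]
where, before conditioning on \eqref{eq:accept}, each $\xi^{(\sigma)}$ is a L\'evy variable. With probability at least $0.99$ none of them exceeds $(100M)^2$. Moreover $\EE\min\{\sqrt\xi,100M\}\le1+\ln(100M)$. By Markov's inequality, the choice of $\gamma$, and \eqref{eq:range},
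\begin{equation}
  \label{eq:sum-error}
  \sum_\sigma w_\sigma\sqrt{r_J\varepsilon_\sigma}\le\Lambda\Psi_0,
  \qquad\Lambda\doteq100\,(2+\ln(100M)),
\end{equation}
except with probability $0.02$. After conditioning this probability is at most $0.03$. So \eqref{eq:sum-error} holds for both players with probability at least $0.9$, and it persists through the epoch.

At a later time let $\lambda^1,\lambda^2,\dots$ be a spanner of $K_\sigma$ and $\psi_s\doteq G(V_\sigma\lambda^s,\cdot)$. Then $A_J(\sigma,\tau)\le r_J^{-1}\sum_sh_{V_\tau\cube}(\psi_s)$. By \eqref{eq:N-frame} and \eqref{eq:error},
\[
  [A_J]_\sigma\le r_J^{-1/2}\sum_s\sqrt{N(\psi_s)}\le20d^4\sqrt{\varepsilon_\sigma}.
\]
Both left-hand sides in \eqref{eq:negligible} are therefore at most $20d^4\Lambda r_J^{-1/4}\Psi_0\le20d^4\Lambda r_J^{-1/8}\Psi$. This suffices when $r_0^{1/8}>20d^4\Lambda(2J+3)$.
\end{proof}
\end{lemma}

We also need to know when a cut reduces the weight of a cell.

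\begin{lemma}[Deep cuts]
  \label{lem:cut}
  Let $D'\subseteq D$ be polytopes in $\RR^d$ symmetric about $0$, let $g$ be linear, and let $\rho>0$. If $h_{D'}(g)+h_{D\cap\rho\cube}(g)\le\omega<h_D(g)$, then
  \[
    \frac{\vol(D'+\rho\cube)}{\vol(D+\rho\cube)}\le\frac{d\,\omega}{h_D(g)-\omega}.
  \]
\begin{proof}
By linear programming duality there is a decomposition $g=g_1+g_2$ with $h_{D\cap\rho\cube}(g)=h_{\rho\cube}(g_1)+h_D(g_2)$. On $D'+\rho\cube$ we have $|g_1|\le h_{D'}(g)+h_D(g_2)+h_{\rho\cube}(g_1)\le\omega$. On the body $E\doteq D+\rho\cube$ the maximum of $g_1$ is at least $h_D(g)-\omega$.

By Brunn's theorem the largest section of $E$ parallel to $\ker g_1$ is the central one. Moreover $E$ contains the double cone over this section whose apexes maximize and minimize $g_1$. Hence the slab $|g_1|\le\omega$ contains at most a fraction $d\omega/h_E(g_1)$ of the volume of $E$.
\end{proof}
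\end{lemma}

The following is the counterpart of Proposition~\ref{prop:lists}.

\begin{proposition}[Progress per round]
  \label{prop:round}
  If \eqref{eq:negligible} holds for both players, then one exchange of short messages decreases $\Psi$ in expectation by at least $\Psi/(500(2J+3))$.
\begin{proof}
Let $S\ge\Psi/(2J+3)$ be the largest summand in \eqref{eq:potential}. By \eqref{eq:negligible} it does not have index $J$, and
\begin{equation}
  \label{eq:small-error}
  \sum_\sigma w_\sigma\sqrt{\varepsilon_\sigma}\le r_0^{-1/4}S ,
\end{equation}
and likewise for Alice's cells. As no term of $\Psi$ increases, it is enough to show that this summand decreases by $S/500$ in expectation. Up to exchanging the players there are two cases.

\emph{Case 1: $S=[T]$.} Here the regions behave like points, and cells die. We have $[A_0],[B_0]\le r_0^{-1/4}S$. Let $m(\sigma,\tau)\doteq G(V_\sigma\lambda_\sigma,V_\tau\lambda_\tau)$, with positive and negative parts $m^\pm\ge0$. From $T\le|m|+A_0+B_0$ we get $[m^+]+[m^-]\ge0.8S$. By symmetry assume $[m^-]\ge0.4S$.

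Put $a_\sigma\doteq[m^-]_\sigma$, and call $\sigma$ \emph{good} if $a_\sigma>0$ and
\[
  [T]_\sigma\le10a_\sigma,\qquad[B_0]_\sigma+\sqrt{\varepsilon_\sigma}\le a_\sigma/200 .
\]
The other cells contribute at most $S/10+400r_0^{-1/4}S\le0.2S$ to $\sum_\sigma w_\sigma a_\sigma$. So the good cells contribute at least $0.2S$ to this sum, and hence also to $[T]$.

Let $\sigma$ be good. By \eqref{eq:stable}, $G(V_\sigma\lambda_\sigma,\hat y)$ is distributed as $[m^+]_\sigma^2\xi-a_\sigma^2\xi'$, where $[m^+]_\sigma\le10a_\sigma$. Thus it is at most $-2a_\sigma^2$ with probability at least $\Pr[\xi\le1]\Pr[\xi'\ge102]>0.02$. Furthermore,
\[
  \max_{u\in D_\sigma}|G(V_\sigma u,\hat y)|\le\sum_\tau\xi_\tau w_\tau^2B_0(\sigma,\tau)\le10^4[B_0]_\sigma^2
\]
except with probability $0.01$. When both bounds hold, all $\lambda\in K_\sigma$ satisfy
\[
  G(V_\sigma\lambda,\hat y)+\varepsilon_\sigma\le-2a_\sigma^2+a_\sigma^2/4<0 .
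\]
By \eqref{eq:error}, every $\lambda$ is then refuted by the rounding of $\hat y+\hat u_0$ or of $\hat y-\hat u_0$. So $\sigma$ dies with probability at least $0.01$, and the expected decrease is at least $S/500$.

\emph{Case 2: $S=r^{1/4}[A_j]$ with $r\doteq r_j$ and $j<J$.} Here cells die or lose weight. Since $S$ is the largest summand and $r_{j+1}=r^2$, we have $[T]\le r^{1/4}[A_j]$ and $[B_{j+1}]\le r^{-1/4}[A_j]$.

Put $a_\sigma\doteq[A_j]_\sigma$, and call $\sigma$ \emph{good} if $a_\sigma>0$ and
\[
  [T]_\sigma\le8r^{1/4}a_\sigma,\qquad
  \sqrt{\varepsilon_\sigma}\le8r^{1/4}a_\sigma,\qquad
  [B_{j+1}]_\sigma\le8r^{-1/4}a_\sigma .
\]
By the preceding bounds and \eqref{eq:small-error}, the cells violating any one condition contribute at most $1/8$ of $[A_j]$. So the good cells contribute at least $5/8$ of it.

Let $\sigma$ be good and $g(\lambda)\doteq G(V_\sigma\lambda,\hat u_j)$. We claim that each of the following holds with probability at least $0.9$:
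\begin{subequations}
\begin{align}
  \max_{\lambda\in K_\sigma}|G(V_\sigma\lambda,\hat y)|&\le100[T]_\sigma^2,\label{eq:ev1}\\
  h_{D_{\sigma,j+1}}(g)&\le200r[B_{j+1}]_\sigma^2,\label{eq:ev2}\\
  \max_{\lambda\in K_\sigma}|g(\lambda)|&\ge ra_\sigma^2/(40d^4).\label{eq:ev3}
\end{align}
\end{subequations}
The left-hand side of \eqref{eq:ev1} is at most $\sum_\tau\xi_\tau w_\tau^2T(\sigma,\tau)$. That of \eqref{eq:ev2} is at most $2r\sum_\tau\xi_\tau w_\tau^2B_{j+1}(\sigma,\tau)$, because each $u_{\tau,j,i}$ is a difference of two points of $K_\tau$. Both claims now follow from \eqref{eq:stable} and \eqref{eq:tails}. For \eqref{eq:ev3} let
\[
  s(\lambda)\doteq\sum_\tau w_\tau\sum_i\sqrt{|G(V_\sigma\lambda,V_\tau u_{\tau,j,i})|}.
\]
The sum of $s(\lambda)$ over a spanner of $K_\sigma$ is at least $a_\sigma$, so $s(\lambda)\ge a_\sigma/d$ for some fixed $\lambda\in K_\sigma$. The value $g(\lambda)$ is distributed as $r\,s(\lambda)^2(\xi-\xi')/(4d^2)$, and \eqref{eq:tails} gives the claim.

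Suppose that all three bounds hold and that $\sigma$ survives, with new region $K'$ and $D'\doteq K'-K'$. No point of $K'$ is refuted by the roundings of $\hat y\pm\hat u_j$. By \eqref{eq:error} and \eqref{eq:ev1}, on $K'$ we thus have
\[
  |g|\le100[T]_\sigma^2+\varepsilon_\sigma\le6464\sqrt r\,a_\sigma^2 .
\]
Combining this with \eqref{eq:ev2} and \eqref{eq:ev3}, respectively, yields
\[
  h_{D'}(g)+h_{D_{\sigma,j+1}}(g)\le26000\sqrt r\,a_\sigma^2,\qquad
  h_{D_\sigma}(g)\ge\Bigl(\frac r{40d^4}-6464\sqrt r\Bigr)a_\sigma^2 .
\]
By Lemma~\ref{lem:cut}, the volume of $D_\sigma+r_{j+1}^{-1}\cube$ is multiplied by at most
\[
  \frac{26000\,d}{\sqrt r/(40d^4)-33000}\le r^{-1/4}=r_{j+1}^{-1/8},
\]
provided $r_0$ is large enough. So $w_\sigma$ is at least halved.

In summary, every good cell loses half of its contribution with probability at least $0.7$. The expected decrease is at least $0.7\cdot\frac12\cdot\frac58S>S/5$.
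\end{proof}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Correctness was shown before \eqref{eq:range}. Call an epoch \emph{successful} if it ends with $\Psi<r_J^{-1/8}\Psi_0$. This includes the case that a player runs out of cells, since then $\Psi=0$.

Condition on frames as in Lemma~\ref{lem:epoch}. Let $\tilde\Psi$ equal $\Psi$ while $\Psi\ge r_J^{-1/8}\Psi_0$, and $0$ afterwards. By Proposition~\ref{prop:round}, at the end of the epoch $\EE\tilde\Psi\le e^{-\ell}\Psi_0\le\Psi_0/r_J$. So $\tilde\Psi>0$ has probability at most $r_J^{-7/8}\le0.1$. Hence every epoch is successful with probability at least $0.8$, whatever happened before. By \eqref{eq:range}, the algorithm stops after $O(R/\ell)$ successful epochs. The expected number of rounds is therefore $O(RJ)=O(R\log R)$.

Next we count bits. A frame message has $O(dR)$ bits. For a short message, let $\varphi_i$ be the $i$-th coordinate function of the frame, so that $N(\varphi_i)\le400d^6$ by \eqref{eq:N-frame}. By \eqref{eq:valid} and \eqref{eq:stable}, the absolute value of each coordinate $\alpha_i$ is stochastically dominated by $1200d^6\xi$. As $\EE\log(2+\xi)$ is finite, the coordinate costs $O(\ell)$ bits in expectation. A round thus costs $O(Jd\ell)$ bits, and an epoch $O(dR+J^2d\ell^2)$ bits, in expectation given the past. The total is
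\begin{equation}
  \label{eq:tradeoff}
  O\Bigl(\frac R\ell\,\bigl(dR+J^2d\ell^2\bigr)\Bigr)=O\bigl(dR^{3/2}\log R\bigr).
\end{equation}

Finally, suppose that all of Alice's cells are dead. Let $\mathcal X\subseteq X_1$ consist of the nonzero points sent by Bob, scaled to the base. Every $y\in Y_1$ is within $\delta/(2K)$ of a refuted point, so $\max_{x\in\mathcal X}G(x,y)\ge-\delta/2$. By the minimax theorem, a single $x\in\conv\mathcal X$ achieves this for all $y\in Y_1$. Alice can find it on her own.
\end{proof}

\section{Exact Intersection of Lattice Polytopes}
\label{sec:polytopes}

We now come back to Problem~\eqref{eq:problem}. Bob's cone will consist of the points of $Q$, and Alice's of the inequalities valid for $P$. We need a weak form of the lower bound on the distance of kissing polytopes (cf.\ \citealp{DOPP23}).

\begin{observation}
  \label{obs:distance}
  Let $d\doteq n+2$ and $\eta\doteq(dk)^{-d}/2$. Two disjoint polytopes with vertices in $\{0,\dots,k\}^n$ have $\ell_1$-distance at least $2\eta$.
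\begin{proof}
The distance is the maximum of $\beta-\beta'$ subject to $\norm c\le1$, $\innp cp\ge\beta$ for the vertices $p$ of one polytope, and $\innp cq\le\beta'$ for the vertices $q$ of the other. It is attained at a vertex of this system. By Cramer's rule it is a positive rational number with denominator at most $d!\,k^d$.
\end{proof}
\end{observation}

\begin{theorem}[Intersection of two lattice polytopes]
  \label{thm:main}
  Let Alice hold $P$ and Bob hold $Q$, both with vertices in $\{0,\dots,k\}^n$, and let $L\doteq\log(2nk)$. There is a protocol that never errs and after which both know a point of $P\cap Q$ or a hyperplane strictly separating $P$ and $Q$. In expectation it uses $O(nL\log(2nL))$ alternations and
  \[
    O\bigl(n^{5/2}L^{3/2}\log(2nL)\bigr)\ \text{bits}.
  \]
\begin{proof}
Let $d$ and $\eta$ be as above, $K\doteq2nk$, and $\delta\doteq\eta/d$, so that $R=O(nL)$. Define
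\begin{align*}
  X&\doteq\cone\{(1,q,0):q\in\vertex(Q)\},\\
  Y&\doteq\{(y_0,c,\beta):\norm c\le y_0,\ -Ky_0\le\beta\le\innp cp\text{ for all }p\in\vertex(P)\}.
\end{align*}
These cones are integral of types (V) and (H), respectively, since $(1,0,-1)$ is an interior point of $Y$. For $x=(x_0,q,\ast)$ and $y=(y_0,c,\beta)$ let
\[
  G(x,y)\doteq\frac{\innp cq-\beta x_0+\eta x_0y_0}d .
\]
If $q\in P\cap Q$, then Bob wins with $(1,q,0)$. If $P\cap Q=\emptyset$, then by Observation~\ref{obs:distance} some $(1,c,\beta)\in Y$ has $\innp cq\le\beta-2\eta$ on $Q$, and Alice wins. So Theorem~\ref{thm:game} decides the question within the stated bounds. It remains to produce certificates.

If the polytopes are disjoint, Bob learns $(1,c,\beta)\in Y$ with $\innp cq\le\beta-\eta/2$ on $Q$, whereas $\innp cp\ge\beta$ on $P$. He rounds $c$ and $\beta-\eta/4$ to multiples of $\eta/(16nk)$ and sends them. They still define a strictly separating hyperplane.

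If the polytopes intersect, Alice learns a point $q\in Q$ with $\min_{p\in P}\innp c{p-q}\le3\eta/2$ whenever $\norm c\le1$. So some $p\in P$ has $\ell_1$-distance at most $3\eta/2$ from $q$. She sends a set $U$ of at most $n+1$ vertices of $P$ with $p\in\conv U$. By Observation~\ref{obs:distance}, $\conv U$ meets $Q$. Bob replies with a set $W$ of at most $n+1$ vertices of $Q$ whose convex hull meets $\conv U$. Both output the lexicographically least point of $\conv U\cap\conv W$.

In either case the additional cost is $O(n^2L)$ bits.
\end{proof}
\end{theorem}

\begin{remark}[Comparison to cutting planes]
  Apart from the equality in \eqref{eq:tradeoff}, the analysis uses only $J\le\log R$ and $\ell=O(R)$. With $\ell=\Theta(R)$ there are $O(1)$ epochs in expectation. The players then exchange only $\tilde O(nL)$ points of $Q$ and valid inequalities for $P$ altogether, compared with the bound of $O(n^2L)$ vertices for cutting-plane methods. However, each of these needs about $n^2L$ bits. Our choice of $\ell$ balances the cost of new frames against the cost of writing in an outdated one.
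\end{remark}

\subsection{Linear feasibility}

Theorem~\ref{thm:game} also covers polyhedra given by inequalities, whose vertices need not be lattice points.

\begin{corollary}[Two-party linear feasibility]
  \label{cor:lp}
  Let Alice and Bob each hold any number of inequalities $\innp az\le b$ in $n$ variables, with integer coefficients of absolute value at most $k$. They can decide feasibility of the joint system without error, within the bounds of Theorem~\ref{thm:main}.
\begin{proof}
Add the inequality $0\le0$ to Alice's system. Let $d\doteq n+3$, $K\doteq2k$, $\Delta\doteq(dk)^d$, and $\eta\doteq1/(2d\Delta^2)$. Let $Y$ be generated by the vectors $(1,a,b,0)$ of Alice's inequalities, and let
\[
  X\doteq\{(x_0,s,t,z): 0\le s,t\le x_0,\ \norm z\le x_0,\
  \innp az\le bt+s\text{ for Bob's inequalities}\}.
\]
The slack $s$ makes $X$ full-dimensional, so both cones are integral. For $y=(y_0,a,b,\ast)$ put
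\[
  G(x,y)\doteq\frac1{2d}\Bigl(bt-\innp az+y_0\Bigl(\frac t{d\Delta}-s-\eta x_0\Bigr)\Bigr),
  \qquad\delta\doteq\frac\eta{2d}.
\]

If the system is feasible, it has a solution $z$ with $\norm z\le\Delta$, and Bob wins with $(1,0,1/\Delta,z/\Delta)$.

Otherwise, by Farkas' lemma and Cramer's rule, at most $n+1$ of the inequalities add up to $0\le-1$ with multipliers in $[0,\Delta]$. Divide the multipliers by $d\Delta$, so that they sum to at most $1$. Alice's part of the combination, padded with $0\le0$, is a point $y=(1,a,b,0)\in Y_1$. For $x\in X_1$, Bob's part of the combination gives $bt-\innp az\le-t/(d\Delta)+s$. So $G(x,y)\le-\delta$ and Alice wins. As $R=O(nL)$, Theorem~\ref{thm:game} applies.
\end{proof}
\end{corollary}

\subsection{The remaining gap}

For comparison we recall a standard quadratic lower bound. It rests on the count of threshold functions (see \citealp{Mur71}); related bounds appear in \citet{VWW20} and \citet{BKMS19}.

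\begin{observation}
  \label{obs:lower}
  Every protocol that decides without error whether $P\cap Q=\emptyset$ sends $\Omega(n^2\log(k+1))$ bits in expectation on some input.
\begin{proof}
There are $F\ge(k+1)^{n(n-1)/2}$ ordered partitions of $\{0,\dots,k\}^n$ into two nonempty parts by a hyperplane. Indeed, take such a partition of the layer $z_n=0$, given by a generic hyperplane. Varying the coefficient of $z_n$ produces more than $(k+1)^{n-1}$ partitions of the layer $z_n=1$, and the count follows by induction.

Each partition gives a disjoint pair of convex hulls $(P,Q)$. For two different pairs $(P,Q)$ and $(P',Q')$, one of $(P,Q')$ and $(P',Q)$ intersects. So the two pairs cannot share a transcript. If the expected cost is at most $t$ on every input, then each pair has a transcript of length at most $t$. Hence $2^{t+1}\ge F$.
\end{proof}
\end{observation}

The exponent of $n$ for Problem~\eqref{eq:problem} thus lies in $[2,5/2]$. We do not know its value. It also remains open whether a subcubic bound can be attained deterministically, or with polynomially many LMO calls per side between consecutive messages.

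\end{document}
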